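# ASYMPTOTICALLY SHARP WINDOW LENGTHS AND VERTEX-FREE SEPARATION IN CONVOLUTIVE SPARSE BOUNDED COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Babatas and Erdogan separate convolutive mixtures of sparse sources by maximizing a volume ratio built from windows of $N$ output samples, where $N$ exceeds the order $\tau$ of the overall system. They state that all global maxima are perfect separators if the source windows include the vertices of their bounding $\ell_1$ ball. We show that this is false, and we find the window length that makes it true. For noise-free, equalizable FIR mixtures satisfying their assumptions, it suffices that $N>\tau(\beta+6\ln\kappa/\delta)$. Here $\kappa$ is the condition number of the source window covariance, $\beta=(\kappa-1)/(2\sqrt\kappa)$, and $\delta$ is a channel constant, equal to 1 if all equalization delays are achievable. On such channels, with two or more sources, separation can fail for every $\tau<N<\tau\beta$. We then replace the vertex assumption by a sufficient scattering condition, keeping the same objective and requiring a nonsingular covariance and a longer explicit window. Finally, we give two modified objectives whose window requirements depend only on $\tau$.

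***Index Terms*—** Convolutive Blind Source Separation, Sparse Bounded Component Analysis, Sufficient Scattering, Determinant Inequalities.

## 1. INTRODUCTION

Bounded Component Analysis (BCA) recovers possibly dependent sources from their mixtures by using the shape of the source domain [1]. Erdogan [2] formulated it as the maximization of a volume ratio, and Inan and Erdogan [3, 4] treated convolutive mixtures. Babatas and Erdogan introduced Sparse BCA (SBCA), whose domain is an $\ell_1$ ball, for instantaneous [5] and convolutive [6] mixtures. They later developed time- and frequency-domain versions [7].

The guarantee in [6] assumes that the vertices of the ball occur among the samples. For instantaneous mixtures, Tatli and Erdogan [8] weakened this requirement to sufficient scattering. Related conditions give identifiability in dictionary learning [9] and in fully observed linear systems with sparse inputs [10]. These results rest on the determinant of a square transformation, from which the source statistics factor out. A finite window of a convolution is a rectangular transformation, so the source covariance remains in the objective.

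This difference invalidates the theorem of [6]. The upper bound (21) in its proof contains a completion matrix that depends on the separator, so attaining the bound does not imply optimality. For noise-free, equalizable mixtures and windows longer than the system order $\tau$, we prove the following.

- Under the vertex assumption, the conclusion of [6] holds above an explicit window length, which does not involve the number of sources (Theorem 1). In the worst case its leading term is exact, and its channel term is necessary up to a constant for large $\kappa$ and small $\delta$ (Theorem 2).
- For two sources, $T$ windows and a channel with all delays achievable, the worst-case threshold is $\frac12(\tau^2T)^{1/3}+O(\tau\ln T)$ (Corollary 1).
- With a nonsingular source covariance and a longer window, the same objective separates sufficiently scattered sources, even if no sample is near a vertex (Theorem 3). The memoryless case recovers the $\ell_1$ identifiability result of [8].
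- Modified numerators remove the dependence of the window length on conditioning, under either assumption (Theorem 4).

All results concern global maxima. We make no claim about the convergence of iterative algorithms.

Section 2 fixes the setting, Section 3 contains the theorems and proofs, and Section 4 works through a small example.

## 2. CONVOLUTIVE SPARSE BCA SETUP

We use the deterministic model of [6] and write transfer functions in the delay variable $\zeta$.

- **Systems.** There are $p$ real sources $s$, mixtures $y=H*s$ and $p$ outputs $z=W*y$. The FIR systems $H$ and $W$ have orders $K-1$ and $M-1$. The overall system $G=WH$ has order $\tau=P-1=K+M-2$. Let $g_i$ be row $i$ of $[G(0),\dots,G(\tau)]$, and let $\|G\|_F$ be the Frobenius norm of that matrix. Let $g^j=(G_{ij}(k))_{i,k}$ collect the coefficients of source $j$.

- **Perfect separators.** These have $G(\zeta)=\Pi\,\mathrm{diag}(\alpha_j\zeta^{d_j})$, with $\Pi$ a permutation matrix and all $\alpha_j\ne0$. We call one *balanced* if the $|\alpha_j|$ are equal. We assume throughout that $H$ is equalizable, meaning that a perfect separator of order $M-1$ exists.

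- **Achievable delays.** As $W$ varies, each $g_i$ ranges freely over one subspace $\mathcal V\subseteq\mathbb R^{pP}$. Delay $k$ is *achievable* for source $j$ if the standard basis vector $e_{j,k}$ lies in $\mathcal V$. Every source has an achievable delay. Put
$$\delta=\min\{\mathrm{dist}_2(e_{j,k},\mathcal V):e_{j,k}\notin\mathcal V\}\in(0,1],$$
with $\delta=1$ if all delays are achievable.

- **Windows.** Fix $N\ge P$. The vectors $\tilde z(n)$, $\tilde y(n)$ and $\tilde s(n)$ stack the latest $N$, $N+M-1$ and $N+\tau$ samples, respectively. Then
$$\tilde z(n)=\Gamma_N(W)\tilde y(n)=\Gamma_N(G)\tilde s(n).$$
Row $(i,u)$ of $\Gamma_N(G)$, for $0\le u<N$, has the entry $G_{ij}(k)$ in column $(j,u+k)$.

- **Covariance.** The objective uses $T$ consecutive windows. Let $S$ be the set of source windows and $R$ their sample covariance. We assume $R\succ0$ and set
$$\kappa=\frac{\lambda_{\max}(R)}{\lambda_{\min}(R)},\qquad \beta=\frac{\kappa-1}{2\sqrt\kappa}.$$
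Note that $2\operatorname{arsinh}\beta=\ln\kappa$. Neither independence nor stationarity is assumed.

## 3. ANALYSIS OF THE CONVOLUTIVE SBCA APPROACH

Write $\mathcal B_1,\mathcal B_2,\mathcal B_\infty$ for the closed unit balls. The first assumption is the local dominance condition of [6]. It implies $R\succ0$.

**Assumption (A1):** $S\subseteq\mathcal B_1$, and $S$ contains all vertices of $\mathcal B_1$.

**Assumption (A2):** $S\subseteq\mathcal B_1$, and there are $\gamma>1$ and a nonempty set of lags $\mathcal C\subseteq\{\tau,\dots,N-1\}$ with the following property. With $D=p|\mathcal C|$, the set $\mathrm{conv}(S\cup-S)$ contains every $x$ supported on these lags with $\|x\|_1\le1$ and $\|x\|_2\le\gamma/\sqrt D$.

(A1) implies (A2) for every $\gamma>1$. Measuring scattering by an enlarged inscribed ball follows the simplex conditions of [11, 12].

### 3.1. Objective Function

The objective of [6] is
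$$J(G)=\frac{\sqrt{\det(\Gamma_N(G)R\,\Gamma_N(G)^T)}}{\mu(G)^{Np}},\qquad \mu(G)=\max_{x\in S}\|\Gamma_N(G)x\|_1. \tag{1}$$
It is computable from the outputs. It is also scale invariant and continuous for $G\neq0$, so it attains its maximum. Under (A1), since $N\ge P$,
$$\mu(G)=\max_j\|g^j\|_1. \tag{2}$$

For $d\in\{0,\dots,\tau\}^p$, define
$$I_d=\{(j,t):d_j\le t<d_j+N\},\qquad J_d=\sqrt{\det R_{I_d}},$$
where $R_I$ is the principal submatrix on $I$. Under either assumption, a perfect separator with gains $\pm1$ and delays $d$ has $\mu=1$ and $J=J_d$. Let $J^*$ be the largest $J_d$ over achievable $d$.

Our main tool is a form of Hadamard's inequality in which the conditioning of $R$ affects only the entries outside a chosen set of columns. The first step of its proof is a two-vector estimate of Kantorovich–Wielandt type (see [13] for that family).

**Lemma 1:** Let $\Gamma$ have $|I|$ rows. Let $\rho_r$ be the Euclidean norm of row $r$, and $c_r$ the norm of its part outside the columns $I$. Then
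$$\sqrt{\frac{\det(\Gamma R\Gamma^T)}{\det R_I}}\le\prod_r\Big(\sqrt{\rho_r^2+\beta^2c_r^2}+\beta c_r\Big). \tag{3}$$

**Proof:** Let $x,x'$ be unit vectors at angle $\theta$, and let $B\succ0$ have condition number at most $\kappa$. Put $\lambda(\theta)=\sqrt{1+\beta^2\sin^2\theta}+\beta\sin\theta$. We first show that
$$x^TBx\le\lambda(\theta)^2\,x'^TBx'. \tag{4}$$
This is trivial if $\sin\theta=0$. Otherwise consider $X=xx^T-\lambda^2x'x'^T$ on the plane of the two vectors. Its trace is $1-\lambda^2=-2\beta\lambda\sin\theta$ and its determinant is $-\lambda^2\sin^2\theta$. Its eigenvalues are therefore $\lambda\sin\theta/\sqrt\kappa$ and $-\lambda\sqrt\kappa\sin\theta$. Hence $\mathrm{tr}(BX)\le0$, which is (4).

We may assume that $\Gamma$ has full row rank. Write $\Gamma=FU$, where $F$ is square and $U$ has orthonormal rows. By a singular value decomposition of the columns $I$ of $U$, we can take these rows to be
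$$u_l=\cos\theta_l\,a_l+\sin\theta_l\,b_l .$$
Here the $a_l$ form an orthonormal basis of $\mathbb R^I$, and the $b_l$ with $\sin\theta_l\ne0$ are orthonormal and supported outside $I$.

The Gram determinant of the $a_l$ in the inner product $R$ is $\det R_I$. Replace $a_l$ by $u_l$, one index at a time. At each step the other vectors span a space $E$ that is Euclidean-orthogonal to both $a_l$ and $u_l$. The Gram determinant is multiplied by $u_l^TBu_l/a_l^TBa_l$, where
$$x^TBx=\min_{e\in E}(x+e)^TR(x+e),\qquad x\in E^\perp .$$
This form lies between $\lambda_{\min}(R)\|x\|_2^2$ and $\lambda_{\max}(R)\|x\|_2^2$, so (4) applies. The left side of (3) is thus at most $|\det(F\,\mathrm{diag}\,\lambda(\theta_l))|$.

Apply Hadamard's inequality to this matrix, and then the triangle inequality in each row. Since $\sum_lF_{rl}^2=\rho_r^2$ and $\sum_lF_{rl}^2\sin^2\theta_l=c_r^2$, we obtain (3). ∎

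### 3.2. Global Optimality of Perfect Separators under Local Dominance

For $g\ne0$, define
$$\phi(g)=\|g\|_1-1-\ln\|g\|_2\ \ge\ \ln\frac{\|g\|_1}{\|g\|_2}\ \ge\ 0 .$$
It vanishes exactly at the signed standard basis vectors.

**Theorem 1:** Assume (A1) and put $\Lambda=\beta+6\ln\kappa/\delta$. Every $G=WH$ with $\mu(G)=1$ and $J(G)>0$ satisfies
$$\ln\frac{J^*}{J(G)}\ge(N-\tau\Lambda)\sum_{i=1}^p\phi(g_i). \tag{5}$$
If $N>\tau\Lambda$, all global maxima of (1) are balanced perfect separators.

**Proof:** Write $\rho_i=\|g_i\|_2$, $\ell_i=\|g_i\|_1$ and $\phi_i=\phi(g_i)$. By (2), $\sum_i\ell_i\le p$, so
$$\sum_i\ln\rho_i\le-\sum_i\phi_i. \tag{6}$$

*Rows with small $\phi_i$.* Call row $i$ *clean* if $\phi_i<\delta/6$. Fix a clean row and drop its index. Let $a$ be its largest entry in magnitude, and put $b=\ell-a$. Then $\rho^2\le a\ell$. If $a\le1/2$, we would have
$$\phi\ge\ell-1-\tfrac12\ln(\ell/2)\ge\ln2-\tfrac12>\tfrac16 .$$
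Hence $a>1/2$.

Put $t=b/\ell$ and $\xi=\ln(\ell/\rho)$, so that $0\le\xi\le\phi<1/6$. The bound $\rho^2\le a\ell$ gives $1-t\ge e^{-2\xi}$. The bound $\rho^2\le a^2+b^2$ gives $t(1-t)\le(1-e^{-2\xi})/2\le\xi$. Therefore
$$b/\rho=te^{\xi}\le\xi e^{3\xi}\le\xi(1+4\xi)<\delta, \tag{7}$$
where $e^{3\xi}\le1+4\xi$ on $[0,1/6]$ by convexity.

The basis vector at the position of the largest entry is within distance $b/\rho$ of the line spanned by the row. That line lies in $\mathcal V$, so by (7) the position is achievable.

*Choice of delays.* By (2), entries larger than $1/2$ in magnitude belong to distinct sources. We can therefore choose an achievable $d$ such that the largest entry of each clean row lies at a position $(j,d_j)$.

Let $c_i^-$ and $c_i^+$ be the Euclidean norms of the entries $G_{ij}(k)$ of $g_i$ with $k<d_j$ and $k>d_j$, respectively. In row $(i,u)$ of $\Gamma_N(G)$, the first group can fall outside $I_d$ only if $u<\tau$. The second can do so only if $u\ge N-\tau$.

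Each factor in (3) equals $\rho_r\exp(\operatorname{arsinh}(\beta c_r/\rho_r))$, and $\operatorname{arsinh}$ is concave and subadditive on $[0,\infty)$. Hence
$$\ln\frac{J(G)}{J_d}\le\sum_i(N\ln\rho_i+\tau\chi_i),\qquad
\chi_i=\operatorname{arsinh}\frac{\beta c_i^-}{\rho_i}+\operatorname{arsinh}\frac{\beta c_i^+}{\rho_i}. \tag{8}$$

*Boundary terms.* If row $i$ is not clean, then
$$\chi_i\le\ln\kappa\le6\phi_i\ln\kappa/\delta\le\Lambda\phi_i .$$
If it is clean, then $c_i^-+c_i^+\le b$. Concavity and (7) give
$$\chi_i\le2\operatorname{arsinh}\frac{\beta b}{2\rho}\le(1+4\xi)\,2\operatorname{arsinh}\frac{\beta\xi}{2}\le\beta\xi+4\xi\ln\kappa\le\Lambda\phi_i .$$
Together with (6), (8) and $J_d\le J^*$, this proves (5).

If $N>\tau\Lambda$, a normalized global maximum has every $\phi_i=0$. Each row is then a signed basis vector, and (2) forces the rows to select distinct sources. ∎

Inequality (5) also controls near-maximizers, since it bounds the ratios $\|g_i\|_1/\|g_i\|_2$ in terms of the loss in objective value.

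### 3.3. Sharpness of the Window Length

**Theorem 2:** Let $\tau\ge1$, $N\ge P$ and $\kappa>1$. In each case below there is a source record satisfying (A1), with condition number $\kappa$, for which no perfect separator is a global maximum of (1).

(a) $p\ge2$ and $N<\tau\beta$, for any channel with all delays achievable (for example $H=I$, $M=P$).

(b) $p=2$, $0<\delta\le1/\sqrt5$ and $N\le\tau\ln(\kappa/4)/(4\delta)$, for a suitable equalizable channel with constant $\delta$.

**Proof:** Let $\hat v\in\mathbb R^p$ be a nonnegative unit vector supported on the first two coordinates. Take an integer $m\ge(\kappa-1)\|\hat v\|_1^2$ and put $v=\sqrt{(\kappa-1)/m}\,\hat v$, so that $\|v\|_1\le1$.

Let the source be zero except for spikes spaced $N+\tau$ apart. The spike values are $\pm e_1,\dots,\pm e_p$ once each and $\pm v$ exactly $m$ times each. Use any $T\ge2(m+p)(N+\tau)$ consecutive windows that include all windows meeting a spike. Extra zero windows only rescale $R$, so conventions at the ends of the record do not matter.

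Each window holds at most one spike, and each spike visits every lag once. Thus (A1) holds, the sample mean is zero, and
$$R=\tfrac2T\,I_{N+\tau}\otimes\Sigma,\qquad\Sigma=I+(\kappa-1)\hat v\hat v^T .$$
The leading $2\times2$ block of $\Sigma$ has determinant $\kappa$. Grouping coordinates by lag gives, with $c=(2/T)^{Np}\kappa^N$,
$$J_d^2=c\,(\Sigma_{11}\Sigma_{22}/\kappa)^{|d_1-d_2|}. \tag{9}$$
By (2), unequal gain magnitudes only lower $J$. So $J^*$ is the best value of any perfect separator.

For $0\le t<1$, define $G_t$ by
$$z_1(n)=(1-t)s_1(n),\qquad z_2(n)=s_2(n-\tau)+t\,s_1(n-\tau),$$
and $z_i=s_i$ for $i>2$. Then $\mu(G_t)=1$. Among the first two outputs, $\tau$ source lags are seen only by $z_1$, $N-\tau$ by both, and $\tau$ only by $z_2$. Hence
$$J(G_t)^2=c\,(1-t)^{2N}\left(\frac{\Sigma_{11}(\Sigma_{22}+2t\Sigma_{12}+t^2\Sigma_{11})}{\kappa}\right)^{\tau}. \tag{10}$$

(a) Take $\hat v$ proportional to $(\sqrt\kappa,1,0,\dots,0)$. Then $\Sigma_{12}/\Sigma_{22}=\beta$. Since $\Sigma_{11}\Sigma_{22}\ge\kappa$, (9) gives $J^*=J(G_0)$. By (10), the derivative of $\ln J(G_t)$ at $t=0$ is $\tau\beta-N>0$.

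(b) Choose $t\in(0,1/2]$ with $t/\sqrt{1+t^2}=\delta$. Take $M=1$ and the three mixtures
$$s_1(n),\qquad s_2(n),\qquad s_2(n-\tau)+t\,s_1(n-\tau).$$
This channel has constant $\delta$, and $G_t$ is feasible. Only $d=0$ is achievable, so $(J^*)^2=c$.

Take $\hat v=(1,1)/\sqrt2$. Then $\Sigma_{11}=\Sigma_{22}=(\kappa+1)/2$, so the fraction in (10) exceeds $\kappa/4$. Also $-\ln(1-t)\le2t\ln2<2\delta$. Thus $J(G_t)^2/c>e^{-4N\delta}(\kappa/4)^\tau\ge1$. ∎

The source condition number is unknown in a blind problem. The next result replaces it by the record length.

**Corollary 1:** Let $\tau\ge1$, $N\ge P$ and $N_0=\frac12(\tau^2T)^{1/3}$.

(a) If (A1) holds and $N>N_0+6\tau\ln T/\delta$, all global maxima of (1) are perfect separators.

(b) If $p=2$, all delays are achievable and $N\le N_0-2\tau$, then some record with $T$ windows satisfies (A1) and has no perfect separator as a global maximum.

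**Proof:** (a) The vertex samples alone give $TR\succeq2I$. For $x\in\mathcal B_1$, the Cauchy–Schwarz inequality gives
$$xx^T\preceq\mathrm{diag}|x|. \tag{11}$$
Thus $TR\preceq\sum_n\mathrm{diag}|\tilde s(n)|$. Each diagonal entry sums the magnitudes of one source over $T$ consecutive instants. These instants are covered by $\lceil T/(N+\tau)\rceil$ windows, each of $\ell_1$ norm at most 1. Hence
$$\kappa\le\tfrac12\lceil T/(N+\tau)\rceil\le T,\qquad\beta^2\le\frac{\kappa-1}{4}\le\frac{T}{8N}.$$
For $N>N_0$ this gives $\tau\beta\le N_0$, and Theorem 1 applies.

(b) Use the record of Theorem 2(a) with $\sqrt\kappa=2N/\tau+1$, for which $\tau\beta>N$. Since $(\kappa-1)\|\hat v\|_1^2\le(\sqrt\kappa+1)^2$, we can take $m\le4(N+\tau)^2/\tau^2+1$. The number of windows needed is at most
$$8(N+\tau)^3/\tau^2+6(N+\tau)\le8(N+2\tau)^3/\tau^2\le T.\qquad∎$$

### 3.4. Global Optimality without Vertices

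(A2) does not require samples near the vertices. To see this, take $\mathcal C$ consecutive. Choose a finite subset of $\mathcal B_1\cap(2\gamma/\sqrt D)\mathcal B_2\subset\mathbb R^D$ that is closed under signed permutations and whose hull contains $\mathcal B_1\cap(\gamma/\sqrt D)\mathcal B_2$. Emit its points as bursts separated by long silences. Then (A2) holds with $\kappa=1$, although every window has Euclidean norm at most $2\gamma/\sqrt D$.

Put $\omega=(\gamma^2+1)/(\gamma^2-1)$. For each source $j$, select an entry of $g^j$ of largest magnitude $a_j$, and let $w_j$ be the Euclidean norm of the other entries. Form $\hat G$ by replacing each selected entry by its sign (take $+1$ for zero) and all other entries by zero.

**Lemma 2:** Assume (A2) and $\mu(G)\le1$. Then $\Delta=p-\|G\|_F^2\ge0$, and
$$\sum_jw_j\le\sqrt6\,\omega\Delta,\qquad\|G-\hat G\|_F^2\le5\omega\Delta. \tag{12}$$

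**Proof:** For $\sigma\in\{\pm1\}^{Np}$, let $v\in\mathbb R^D$ be the restriction of $\Gamma_N(G)^T\sigma$ to the lags $\mathcal C$. By (A2), $v$ lies in the polar of $\mathcal B_1\cap(\gamma/\sqrt D)\mathcal B_2$. This polar is the convex hull of $\mathcal B_\infty$ and $(\sqrt D/\gamma)\mathcal B_2$. The convex function
$$\Phi(v)=\frac1D\sum_l\big[v_l^2+(\gamma^2-1)(v_l^2-1)_+\big]$$
is at most 1 on both sets. Hence $\Phi(v)\le1$.

Average over uniformly random $\sigma$. A column $(j,t)$ with $t\in\mathcal C$ contains all of $g^j$. The corresponding coordinate of $v$ is therefore distributed as $X_j$, the sum of the entries of $g^j$ with independent random signs. We obtain
$$\Delta\ge(\gamma^2-1)\sum_j\mathbb E(X_j^2-1)_+\ge0 .$$
With $\epsilon_j=\mathbb E|X_j^2-1|$, it follows that
$$\sum_j\epsilon_j=\Delta+2\sum_j\mathbb E(X_j^2-1)_+\le\omega\Delta. \tag{13}$$

Fix $j$, drop the index, and let $\nu=\|g^j\|_2$. Jensen's inequality gives $\epsilon\ge|\nu^2-1|$.

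Split the coefficients into two groups $g',g''$, with signed sums $X',X''$. Both $X'+X''$ and $X'-X''$ are distributed as $X$, and their squares differ by $4X'X''$. Thus
$$\epsilon\ge2\,\mathbb E|X'|\,\mathbb E|X''|\ge\|g'\|_2\|g''\|_2 .$$
The last step is the sharp Khintchine inequality $\mathbb E|\sum_l\sigma_lc_l|\ge\|c\|_2/\sqrt2$ [14]. For a uniformly random split, the mean of $\|g'\|_2^2\|g''\|_2^2$ is $(\nu^4-\|g^j\|_4^4)/4\ge\nu^2w^2/4$. Hence $\epsilon\ge\nu w/2$.

If $\nu^2\ge2/3$, this gives $w\le\sqrt6\,\epsilon$. Otherwise $\epsilon>1/3$ and $w\le\sqrt{2/3}$, which gives the same bound. Finally $w^2\le\nu w\le2\epsilon$, so
$$(1-a)^2+w^2\le|1-a^2|+w^2\le|1-\nu^2|+2w^2\le5\epsilon .$$
Summing over $j$ and using (13) proves (12). ∎

**Theorem 3:** Assume (A2) and $R\succ0$, and put
$$\Lambda'=2+\omega\left(10\beta+\frac{20\ln\kappa}{\delta^2}\right).$$
If $N>\tau\Lambda'$, all global maxima of (1) are balanced perfect separators.

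**Proof:** Let $G=WH$ have $\mu(G)=1$ and $J(G)>0$. Put $\rho_i=\|g_i\|_2$ and $\Xi=\sum_i(\rho_i-1)^2$. Let $d_j$ be the lag of the selected entry of $g^j$. It need not be achievable.

*Comparison with $J_d$.* Let $C$ consist of the columns of $\Gamma_N(G)$ outside $I_d$. Source $j$ contributes $\tau$ such columns, and none contains its selected entry. The nuclear norm of $C$ is at most the sum of its column norms, so
$$\|C\|_*\le\tau\sum_jw_j\le\sqrt6\,\tau\omega\Delta .$$

The matrix $C$ vanishes outside the boundary rows, those with $u<\tau$ or $u\ge N-\tau$. Apply an orthogonal transformation to these rows of $\Gamma_N(G)$ so that the nonzero row norms of $C$ become its nonzero singular values. This preserves the determinant in (1) and the sum of squared row norms.

Now use Lemma 1. The logarithm of a boundary factor is at most
$$\rho_r-1+2\beta c_r\le\tfrac12(\rho_r^2-1)+2\beta c_r .$$
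Each output $i$ also has $N-2\tau$ interior rows, each contributing $\ln\rho_i\le\frac12(\rho_i^2-1)-\frac12(\rho_i-1)^2$. Summing, and using $2\sqrt6<5$, gives
$$\ln\frac{J(G)}{J_d}\le-\frac N2\Delta-\frac{N-2\tau}{2}\Xi+5\beta\tau\omega\Delta. \tag{14}$$

*Unachievable delays.* Suppose that $b$ of the $d_j$ are unachievable. Put $E_i=\|g_i-\hat g_i\|_2^2$, and let $k_0$ be the number of zero rows of $\hat G$. Each zero row satisfies $E_i+(\rho_i-1)^2\ge1/2$.

Since $\hat G$ has $p$ rows and $p$ nonzero entries, its rows with two or more nonzero entries hold at most $2k_0$ of them. A row with a single nonzero entry at an unachievable position has $E_i\ge\delta^2$. Hence, by (12),
$$b\le4\Xi+\frac4{\delta^2}\sum_iE_i\le4\Xi+\frac{20\,\omega\Delta}{\delta^2}. \tag{15}$$

Replace these $b$ delays by achievable ones to obtain $d'$. Then $|I_d\setminus I_{d'}|\le b\tau$. Apply Lemma 1, with $I=I_{d'}$, to the matrix that selects the coordinates $I_d$. It gives $J_d\le\kappa^{b\tau/2}J_{d'}\le\kappa^{b\tau/2}J^*$. Combining this with (14) and (15),
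$$\ln\frac{J(G)}{J^*}\le-\frac12(N-\tau\Lambda')(\Delta+\Xi).$$

A global maximum therefore has $\Delta=\Xi=0$. By (12), $G=\hat G$. Every row has norm 1, so $G$ is a balanced perfect separator. ∎

For $P=N=1$ the window condition is vacuous, and the sufficient scattering condition of [8] implies (A2). Indeed, under that condition each vertex of the polar of $\mathrm{conv}\,S$ is a sign vector or has norm strictly below $\sqrt p$. There are finitely many vertices, so some $\gamma>1$ works. We do not claim that the dependence of $\Lambda'$ on $\gamma$ or $\delta$ is optimal.

### 3.5. Objectives for Short Windows

By Theorem 2, a guarantee that is free of $\kappa$ and $\delta$ requires a different objective. We give two, both defined from the mixtures and $W$ alone. Let $\mathcal Y$ be the span of the mixture windows, and let $r=\dim\mathcal Y$.

The first objective reweights the samples. Among the convex combinations of the matrices $\tilde y(n)\tilde y(n)^T$, let $Q$ have the largest determinant on $\mathcal Y$. This is the convex problem of D-optimal design [15], and it is solved once. Set
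$$J_{\rm w}(W)=\frac{\sqrt{\det(\Gamma_N(W)Q\,\Gamma_N(W)^T)}}{\mu(G)^{Np}} .$$

The second is a finite-sample counterpart of the spectral approach of [3], and uses the signal subspace idea of [16]. Let $\Theta(\zeta)$ be the orthogonal projector onto
$$\mathcal U(\zeta)=\{v:(v,\zeta v,\dots,\zeta^{N+M-2}v)\in\mathcal Y+i\mathcal Y\},$$
and set
$$J_{\rm f}(W)=\mu(G)^{-p}\prod_{\zeta^P=1}\det\big(W(\zeta)\Theta(\zeta)W(\zeta)^*\big)^{1/(2P)} .$$

**Theorem 4:** For every equalizable channel, the global maxima are exactly the balanced perfect separators in each of these cases:

(a) the objective is $J_{\rm w}$, (A1) holds and $N\ge P$;

(b) the objective is $J_{\rm f}$, (A2) holds, $R\succ0$ and $N\ge2P-1$.

**Proof:** Write $\tilde y=\mathcal H\tilde s$, so that $\Gamma_N(W)\mathcal H=\Gamma_N(G)$. Since $R\succ0$, $\mathcal Y$ is the range of $\mathcal H$. Normalize $\mu(G)=1$.

(a) The matrix $Q$ is unique, by strict concavity of $\ln\det$. By (11), every candidate is dominated by some $\mathcal H\Omega\mathcal H^T$ with $\Omega\succeq0$ diagonal and of trace 1. By (A1), each such matrix is itself a candidate. Thus $Q=\mathcal H\Omega\mathcal H^T$ for some such $\Omega$.

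By the Cauchy–Binet formula, its determinant on $\mathcal Y$ is $\sum_Bc_B\prod_{l\in B}\Omega_l$, where $B$ runs over the column bases of $\mathcal H$ and $c_B>0$. Let $\pi_l$ be the fraction of this sum contributed by bases containing $l$. Then $\pi_l=\Omega_l\,\partial_l\ln\det$ and $\sum_l\pi_l=r$. At the optimum, $\partial_l\ln\det$ is constant on the support of $\Omega$, so $\Omega_l=\pi_l/r\le1/r$.

If $d$ is achievable and $l\in I_d$, then $e_l^T$ lies in the row space of $\mathcal H$. Column $l$ then belongs to every basis, so $\Omega_l=1/r$. Hence every balanced perfect separator has $J_{\rm w}=r^{-Np/2}$.

For any $G$ with $J_{\rm w}>0$, the bound $\Omega\preceq I/r$, Hadamard's inequality and (6) give
$$J_{\rm w}\le r^{-Np/2}\exp\Big(-N\sum_i\phi(g_i)\Big).$$
We conclude as in Theorem 1.

(b) We first show that $\mathcal U(\zeta)$ is the range of $H(\zeta)$ for $\zeta\ne0$. Applying $\mathcal H$ to $(u,\zeta u,\zeta^2u,\dots)$ shows that $\mathcal U(\zeta)$ contains this range. For the converse, choose $W_0$ with $W_0H=\mathrm{diag}(\zeta^{d_j})$ and put
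$$A(\zeta)=\zeta^\tau I-H(\zeta)\,\mathrm{diag}(\zeta^{\tau-d_j})\,W_0(\zeta).$$
Then $AH=0$ and $\deg A\le2\tau\le N+M-2$. The coefficients of $A$ therefore annihilate every mixture window. So $A(\zeta)v=0$ for $v\in\mathcal U(\zeta)$, which places $v$ in the range of $H(\zeta)$.

Equalizability gives $H(\zeta)$ full column rank, so $\Theta=H(H^*H)^{-1}H^*$. Consequently
$$J_{\rm f}=c_H\prod_{\zeta^P=1}|\det G(\zeta)|^{1/P},$$
where $c_H>0$ does not depend on $W$. Apply the arithmetic–geometric mean inequality to the squared singular values of all the $G(\zeta)$. Parseval's identity and Lemma 2 then give
$$J_{\rm f}\le c_H(1-\Delta/p)^{p/2}\le c_H .$$
Every balanced perfect separator attains $c_H$. Conversely, equality forces $\Delta=0$, and hence $G=\hat G$. Since $J_{\rm f}>0$, no row vanishes, so $G$ is a balanced perfect separator. ∎

## 4. NUMERICAL EXAMPLE

This example can be checked by hand. Take two sources and four mixtures, with $[H(0),H(1)]$ invertible and a memoryless separator. Then $\tau=1$ and $\delta=1$.

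Give source 1 one hundred unit spikes of each sign, and source 2 one unit spike of each sign. Space all spikes 40 samples apart, and pad both ends with zeros. For $2\le N\le39$, (A1) holds and $R$ is proportional to $I\otimes\mathrm{diag}(100,1)$. The sources have equal peaks and are uncorrelated in space and time within each window.

At $N=2$, all hypotheses of [6] hold. By (9), all balanced perfect separators have the same value $J^*$. By (10), the outputs
$$z_1(n)=\tfrac12s_1(n),\qquad z_2(n)=s_2(n-1)+\tfrac12s_1(n-1)$$
satisfy
$$\left(\frac{J}{J^*}\right)^2=\frac1{16}\left(1+\frac{100}{4}\right)=\frac{13}{8}>1 .$$
Unequal source activity is thus enough to defeat (1) on a short window. On the same record $\Lambda<32.6$, so Theorem 1 guarantees separation by (1) for $33\le N\le39$. Theorem 4 guarantees it already at $N=2$ for $J_{\rm w}$ and at $N=3$ for $J_{\rm f}$.
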